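\documentclass[12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\CC}{\mathcal{CC}(\R^n)}
\newcommand{\ox}{\bar x}
\newcommand{\dox}{\dot{\bar x}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\qed}{\hfill$\triangle$\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mes}{mes}
\DeclareMathOperator{\co}{co}

\begin{document}
\begin{center}
{\bf A SHORT PROOF OF CONVERGENCE OF IMPLICIT EULER APPROXIMATIONS FOR ONE-SIDED LIPSCHITZIAN BOLZA PROBLEMS}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We give a short proof of the theorem of Mordukhovich and Tian on implicit Euler approximations of the Bolza problem for relaxed one-sided Lipschitzian differential inclusions. The theorem states that discrete optimal solutions exist, that they converge uniformly to a given strong local minimizer, and that they converge in $W^{1,2}$ to a given relaxed intermediate local minimizer if the velocity mapping is locally Lipschitzian or locally graph-convex. We obtain each implicit step as a fixed point of a metric projection, switching between two points to be projected. One recursion then covers all the cases, and no solvability or stability theorem for one-sided Lipschitzian mappings is needed. The reference velocity need not be Riemann integrable, and the local Lipschitz constants need not be integrable in time.}

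\section{Introduction and Problem Formulation}

The subject of this note is the {\em generalized Bolza problem} $(P)$:
\begin{equation}\label{cost}
\text{minimize}\quad J[x]:=\ph_0(x(T))+\int_0^T f(x(t),\dot x(t),t)\,dt
\end{equation}
among the absolutely continuous arcs $x\colon[0,T]\to\R^n$ such that
\begin{gather}
\dot x(t)\in F(x(t),t)\ \text{ a.e.},\qquad x(0)=x_0,\label{di}\\
x(T)\in\Omega,\qquad \ph_i(x(T))\le0\ \ (1\le i\le m),\qquad \ph_i(x(T))=0\ \ (m<i\le m+r).\label{end}
\end{gather}
The sets $F(x,t)$ are nonempty, convex and compact. See \cite{bs2} for the place of this model in optimal control.

In the {\em method of discrete approximations} one replaces \eqref{di} by a difference inclusion and asks whether solutions of the resulting finite-dimensional problems approach a given local minimizer of $(P)$. Mordukhovich \cite{bs95} proved this for the explicit Euler scheme and Lipschitzian $F$. Under Donchev's weaker {\em relaxed one-sided Lipschitzian} (ROSL) condition \cite{td91}, estimates for the states were obtained by Donchev and Farkhi \cite{tdf98}; see also \cite{bf}. Convergence of velocities and of optimal solutions was proved in \cite{tdeb} under a strengthened form of ROSL. For the implicit scheme, Beyn and Rieger \cite{br} established solvability and stability by means of Kakutani's theorem, with later refinements in \cite{br2,rw}.

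Mordukhovich and Tian \cite[Theorem~4.1]{mt} extended the convergence of optimal solutions to the {\em implicit} scheme for ROSL inclusions. Their proof, the only one known to us, starts from the Beyn--Rieger theorem. It compares the discrete trajectories with auxiliary ones, using an averaged modulus of continuity and Riemann integrability of the reference velocity. It then treats the velocities by two separate arguments, one for Lipschitzian and one for graph-convex mappings. The latter takes convex combinations of trajectories on different meshes, and these need not solve any one of the schemes.

Our goal is to replace all of this by one construction. At each step we project a target vector onto the set of velocities available at the {\em new} state, and Brouwer's theorem solves the resulting equation. We use two targets. The first keeps the velocity error small wherever $F$ allows it. The second keeps the state error small under ROSL alone. Both steps satisfy the same inequality, so they can be mixed freely.

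The ingredients are classical. Choosing the nearest velocity goes back to Filippov \cite{f} and is used for discrete approximations in \cite{bs95}. The second step is an implicit form of the extremal aiming of Krasovskii and Subbotin \cite{ks}, and the one-step estimate it yields is essentially that of \cite{br}. Fixed points of projections onto moving sets are standard for quasi-variational inequalities \cite{cp}. The limit passage for intermediate minimizers follows \cite{bs95,mt}, written as a lower closure argument in the manner of \cite{c}. Our contribution is the switching between the two steps, the reduction of both additional hypotheses of \cite{mt} to one pointwise bound, and a direct argument for strong minimizers.

Section~2 contains the definitions and the only lemma. Section~3 approximates feasible trajectories, and Section~4 proves the main theorem. A few conventions left implicit in \cite{mt} are stated where they arise. Section~5 collects final comments.

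\section{Basic Definitions and Preliminaries}

We write $\B$ for the closed Euclidean unit ball and $\CC$ for the nonempty convex compact subsets of $\R^n$. The symbol $\dist$ denotes the distance from a point to a set, and also the Pompeiu--Hausdorff distance between sets. The projection of $p$ onto $C\in\CC$ is $\Pi(p,C)$. It is continuous in $C$: if $C_i\to C$, every cluster point of the bounded sequence $\Pi(p,C_i)$ lies in $C$ at distance $\dist(p,C)$ from $p$, and so equals $\Pi(p,C)$.

\begin{Definition}[ROSL mappings]
A mapping $F\colon U\to\CC$ is {\sc ROSL} with constant $l\in\R$ if, whenever $x_1,x_2\in U$ and $y_1\in F(x_1)$, some $y_2\in F(x_2)$ satisfies $\la y_1-y_2,x_1-x_2\ra\le l|x_1-x_2|^2$.
\end{Definition}

In the next lemma, $e_j$ and $u_j$ stand for the errors in the state and in the velocity.

\begin{Lemma}[implicit steps by projection]\label{lem}
Let $h=T/k$, let $G_1,\dots,G_k\colon\gamma\B\to\CC$ be continuous with values contained in $M\B$, and let $N,d_1,\dots,d_k\ge0$ satisfy
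\begin{equation}\label{a}
\min_{u\in G_j(e)}\la u,e\ra\le(N|e|+d_j)|e|\quad\text{for all }e\in\gamma\B\text{ and all }j.
\end{equation}
Put $\theta:=\exp(2NT)\,h\sum_jd_j$, and suppose that $Nh\le1/2$ and $\theta+Mh\le\gamma$. Then there are $e_0=0,e_1,\dots,e_k\in\theta\B$ with $u_j:=(e_j-e_{j-1})/h\in G_j(e_j)$. They can be chosen so that $|u_j|\le N\theta+d_j$ for every $j$ with the property
\begin{equation}\label{b}
\dist(0,G_j(e))\le N|e|+d_j\quad\text{for all }e\in\gamma\B.
\end{equation}
\end{Lemma}
{\bf Proof.} Suppose that $e_{j-1}\in\theta\B$ has been found. For any $p\in\R^n$, the map $u\mapsto\Pi(p,G_j(e_{j-1}+hu))$ sends $M\B$ continuously into itself. Brouwer's theorem therefore gives
\[
u_j=\Pi(p,G_j(e_j)),\qquad e_j=e_{j-1}+hu_j.
\]
If \eqref{b} holds, take $p=0$. Then $|u_j|\le N|e_j|+d_j$. Otherwise take $p=-e_{j-1}/h$. Then $p-u_j=-e_j/h$ is normal to $G_j(e_j)$ at $u_j$, so $u_j$ attains the minimum in \eqref{a} for $e=e_j$. In both cases $\la u_j,e_j\ra\le(N|e_j|+d_j)|e_j|$. Since $|e_j|^2=\la e_{j-1},e_j\ra+h\la u_j,e_j\ra$, we obtain
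\[
(1-Nh)|e_j|\le|e_{j-1}|+hd_j.
\]
As $(1-Nh)^{-1}\le\exp(2Nh)$, induction gives $|e_j|\le\exp(2Njh)\,h\sum_{i\le j}d_i\le\theta$. \qed

We recall the notions of local minimum from \cite{bs95}. A feasible arc $\ox$ is an {\em intermediate local minimizer} of rank $p\in[1,\infty)$ if, for some $\ve,\alpha>0$, it minimizes the cost among the feasible arcs with
\begin{equation}\label{ilm}
\|x-\ox\|_C<\ve,\qquad \alpha\int_0^T|\dot x-\dox|^p\,dt<\ve.
\end{equation}
Taking $\alpha=0$ defines a {\em strong local minimizer}. Let $\widehat f_F(x,\cdot,t)$ be the largest convex function that does not exceed $f(x,\cdot,t)$ on $F(x,t)$. The {\em relaxed problem} $(R)$ has the constraints \eqref{di}, \eqref{end} and the cost $\widehat J$ obtained by putting $\widehat f_F$ in place of $f$ in \eqref{cost}.

\begin{Definition}[relaxed intermediate local minimizers]
A feasible arc $\ox$ is a {\sc relaxed intermediate local minimizer} (r.i.l.m.) for $(P)$ if it is an intermediate local minimizer for $(R)$ and $\widehat J[\ox]=J[\ox]$.
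\end{Definition}

\section{Strong Approximation of Feasible Trajectories}

Fix a trajectory $\ox$ of \eqref{di}. The assumptions on $F$ are those of \cite{mt}.
\begin{itemize}
\item[\bf(H1)] There are an open set $U\supset\ox([0,T])$ and $m_F>0$ such that $F\colon U\times[0,T]\to\CC$ and $F(x,t)\subset m_F\B$ for all $x\in U$ and a.e.\ $t$.
\item[\bf(H2)] For a.e.\ $t$, the mapping $F(\cdot,t)$ is ROSL on $U$ with constant $l$.
\item[\bf(H3)] For a.e.\ $t$, the mapping $F(\cdot,t)$ is continuous on $U$, and $F(x,s)\to F(x,t)$ as $s\to t$ uniformly in $x\in U$.
\end{itemize}
By (H3), for a.e.\ $t$ we have
\begin{equation}\label{joint}
F\text{ is jointly continuous at }(x,t)\text{ for every }x\in U.
\end{equation}

Put $h_k:=T/k$, $t_j:=jh_k$ and $I_j:=(t_{j-1},t_j]$, and write $t^k:=t_j$ for $t\in I_j$. A {\em discrete trajectory} is a continuous arc, affine on each $I_j$, that solves the implicit Euler scheme
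\begin{equation}\label{ie}
x(t_j)\in x(t_{j-1})+h_kF(x(t_j),t_j),\quad j=1,\dots,k,\qquad x(0)=x_0.
\end{equation}

The mesh points form a null set. As is done tacitly in \cite{mt}, {\em we understand the bound in {\rm(H1)} and the continuity of $F(\cdot,t)$ to hold at the mesh points too}. Neither requirement can be dropped. Indeed, start from $n=1$, $x_0=0$ and $F\equiv\{0\}$. Redefining $F(x,T/k):=\{k\}$ for all $k$ forces $x(t_1)=T$. Redefining only $F(x,T)$, as $\{-1\}$ for $x\ge0$ and $\{1\}$ for $x<0$, makes the last step unsolvable.

\begin{Theorem}[approximation of trajectories]\label{sa}
Under {\rm(H1)--(H3)} the following hold.

{\bf(i)} There are discrete trajectories $z^k$, defined for all large $k$, with $z^k\to\ox$ in $C[0,T]$.

{\bf(ii)} Suppose also that, for a.e.\ $t$, either $F(\cdot,t)$ is Lipschitzian near $\ox(t)$ or its graph is locally convex around $(\ox(t),\dox(t))$. Then the $z^k$ can be chosen to converge to $\ox$ in $W^{1,2}[0,T]$.
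\end{Theorem}
{\bf Proof.} Choose $\gamma>0$ with $\ox([0,T])+\gamma\B\subset U$, and let $w_j:=(\ox(t_j)-\ox(t_{j-1}))/h_k$. For $e\in\gamma\B$ define
\[
G(e,t):=F(\ox(t)+e,t)-\dox(t),\qquad G_j(e):=F(\ox(t_j)+e,t_j)-w_j.
\]
These sets lie in $2m_F\B$, and $0\in G(0,t)$ for a.e.\ $t$. Put
\[
\rho_k(t):=\sup_{|e|\le\gamma}\dist\big(G_j(e),G(e,t)\big)\quad(t\in I_j),\qquad
\kappa(t):=\sup_{0<|e|\le\gamma}\frac{\dist(0,G(e,t))}{|e|}.
\]
Both functions are measurable, since countably many $e$ suffice in the suprema. The step functions with values $w_j$ converge to $\dox$ wherever $\ox$ is differentiable. Together with \eqref{joint} and the compactness of $\gamma\B$, this gives $\rho_k\to0$ a.e. Since $\rho_k\le4m_F$, we have $\int_0^T\rho_k\to0$. Set
\[
\delta_k:=\Big(h_k+\int_0^T\rho_k\,dt\Big)^{1/2},\qquad d_j:=\delta_k+\frac1{h_k}\int_{I_j}\rho_k\,dt,\qquad D_k:=h_k\sum_jd_j\to0.
\]
Let $N_k\ge\max\{l,1\}$ tend to infinity so slowly that $N_kh_k\to0$ and $N_k\theta_k\to0$, where $\theta_k:=\exp(2N_kT)D_k$.

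Applying (H2) at the point $(\ox(t),\dox(t))$ gives $\min_{u\in G(e,t)}\la u,e\ra\le l|e|^2$. Hence
\[
\min_{u\in G_j(e)}\la u,e\ra\le l|e|^2+\rho_k(t)|e|\quad\text{for a.e. }t\in I_j,
\]
and averaging over $I_j$ yields \eqref{a} with $N=N_k$. For large $k$, Lemma~\ref{lem} now provides $e_j$ and $u_j$. The polygon $z^k$ with nodes $\ox(t_j)+e_j$ has slopes $w_j+u_j\in F(z^k(t_j),t_j)$, so it is a discrete trajectory. Moreover, $\|z^k-\ox\|_C\le\theta_k+2m_Fh_k\to0$. This proves (i).

For (ii), we first check that $\kappa(t)<\infty$ for a.e.\ $t$. As $G$ is bounded, only small $e$ matter, and the Lipschitzian case is immediate. In the convex case, let $u(e):=\Pi(0,G(e,t))$, which tends to $0$ with $e$. For a small $s>0$ and all $e$ with $|e|=s$, the points $(0,0)$ and $(e,u(e))$ lie in a convex part of the graph of $G(\cdot,t)$. Thus $\lambda u(e)\in G(\lambda e,t)$ for $0\le\lambda\le1$, which gives $\kappa(t)\le2m_F/s$.

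It follows from this and Chebyshev's inequality that the sets
\[
E_k:=\{\kappa>N_k\}\cup\{\rho_k>\delta_k\}
\]
satisfy $\mes E_k\to0$. For a.e.\ $t\in I_j\setminus E_k$ and all $e\in\gamma\B$ we have
\[
\dist(0,G_j(e))\le\kappa(t)|e|+\rho_k(t)\le N_k|e|+d_j.
\]
So \eqref{b} holds for such $j$, and $|u_j|\le N_k\theta_k+d_j$. Using $|u_j|\le2m_F$ on $E_k$, we get
\[
h_k\sum_j|u_j|\le TN_k\theta_k+D_k+2m_F\mes E_k\to0.
\]
Since $\dot z^k=w_j+u_j$ on $I_j$, we conclude that $\dot z^k\to\dox$ in $L^1$. The velocities are uniformly bounded, so they converge in $L^2$ as well. \qed

\section{Strong Convergence of Optimal Solutions}

Now let $\ox$ be feasible for $(P)$. The remaining assumptions of \cite{mt} are as follows.
\begin{itemize}
\item[\bf(H4)] The function $f$ is bounded on $U\times m_F\B\times[0,T]$. For a.e.\ $t$, all the functions $f(x,v,\cdot)$ with $(x,v)\in U\times m_F\B$ are continuous at $t$. For some $\nu>0$, the function $f(\cdot,\cdot,t)$ is continuous, uniformly in $t\in[0,T]$, on the set
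\[
A_\nu(t):=\{(x,v)\in U\times(m_F+\nu)\B\mid v\in F(x,t')\text{ for some }t'\in(t-\nu,t]\}.
\]
\item[\bf(H5)] On $U$, the function $\ph_0$ is continuous and $\ph_1,\dots,\ph_{m+r}$ are Lipschitzian with constant $L$. The set $\Omega$ is locally closed around $\ox(T)$.
\end{itemize}

Take $\ve$ in \eqref{ilm} so small that $\ox([0,T])+\ve\B\subset U$ and $\Omega_\ve:=\Omega\cap(\ox(T)+\ve\B)$ is closed. For a r.i.l.m.\ we may take $\alpha=1$ and $p=2$, after decreasing $\ve$, because the velocities are bounded.

The endpoint constraints are relaxed by the approximation error. Let $z^k$ be any sequence as in Theorem~\ref{sa}, part (i) for $(\widetilde P_k)$ and part (ii) for $(P_k)$ below, and let $\eta_k$ be any numbers with
\begin{equation}\label{eta}
|z^k(T)-\ox(T)|\le\eta_k\to0.
\end{equation}
Remark~\ref{tol} discusses the particular bound $\eta_k$ used in \cite{mt}. Problem $(P_k)$ is to minimize
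\[
J_k[x]:=\ph_0(x(T))+\int_0^Tf(x(t^k),\dot x(t),t^k)\,dt+\int_0^T|\dot x-\dox|^2\,dt
\]
over the discrete trajectories satisfying
\begin{gather}
|x(t_j)-\ox(t_j)|\le\ve/2\quad(1\le j\le k),\qquad x(T)\in\Omega+\eta_k\B,\label{c1}\\
\ph_i(x(T))\le L\eta_k\quad(1\le i\le m),\qquad|\ph_i(x(T))|\le L\eta_k\quad(m<i\le m+r),\label{c2}\\
\int_0^T|\dot x-\dox|^2\,dt\le\ve/2.\label{c3}
\end{gather}
When $f=f(x,t)$, problem $(\widetilde P_k)$ is to minimize
\[
\widetilde J_k[x]:=\ph_0(x(T))+h_k\sum_{j=1}^kf(x(t_j),t_j)+\sum_{j=1}^k|x(t_j)-\ox(t_j)|^2
\]
over the discrete trajectories satisfying \eqref{c1} and \eqref{c2}. The definition of $(\widetilde P_k)$ in \cite{mt} cites the whole list of constraints, but the proof there imposes \eqref{c3} on $(P_k)$ only, and we do likewise. If $z^k\to\ox$ in $W^{1,2}$, adding \eqref{c3} to $(\widetilde P_k)$ changes nothing below.

\begin{Theorem}[convergence of discrete optimal solutions]\label{main}
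Let {\rm(H1)--(H5)} hold.

{\bf(i)} If $f=f(x,t)$ and $\ox$ is a strong local minimizer for $(P)$, then $(\widetilde P_k)$ has optimal solutions for all large $k$, and every sequence of them converges to $\ox$ in $C[0,T]$.

{\bf(ii)} If $\ox$ is a r.i.l.m.\ for $(P)$ and the assumption of Theorem~{\rm\ref{sa}(ii)} holds, then $(P_k)$ has optimal solutions for all large $k$, and every sequence of them converges to $\ox$ in $W^{1,2}[0,T]$.
\end{Theorem}
{\bf Proof.} For large $k$, the arc $z^k$ is feasible for the corresponding problem by its convergence, \eqref{eta} and (H5). Once $\eta_k\le\ve/2$, we may replace $\Omega$ by $\Omega_\ve$ in \eqref{c1}. The feasible nodes then form a compact set, on which the cost is continuous by (H4) and (H5). Hence optimal solutions $x^k$ exist. They are Lipschitzian with constant $m_F$, so every subsequence has a further subsequence converging uniformly to some arc $x$. It suffices to prove the assertions along such a subsequence, and we may refine it freely.

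To prove (i), note that the first two terms of $\widetilde J_k$ are bounded on the feasible sets, uniformly in $k$. Multiplying $\widetilde J_k[x^k]\le\widetilde J_k[z^k]$ by $h_k$ gives
\[
h_k\sum_j|x^k(t_j)-\ox(t_j)|^2\le O(h_k)+T\|z^k-\ox\|_C^2\to0.
\]
Thus $\int_0^T|x-\ox|^2\,dt=0$, that is, $x=\ox$.

To prove (ii), put $\psi^k(t):=f(x^k(t^k),\dot x^k(t),t^k)$. We claim that for a.e.\ $t$, along any subsequence,
\begin{equation}\label{cl}
\dot x^k(t)\to v\quad\Longrightarrow\quad v\in F(x(t),t)\ \text{ and }\ \psi^k(t)\to f(x(t),v,t).
\end{equation}
The inclusion follows from \eqref{joint}. For $h_k<\nu$, both $(x^k(t^k),\dot x^k(t))$ and $(x(t),v)$ then belong to $A_\nu(t^k)$. So (H4) gives $\psi^k(t)-f(x(t),v,t^k)\to0$ and $f(x(t),v,t^k)\to f(x(t),v,t)$, as claimed.

Refine the subsequence so that $\dot z^k\to\dox$ a.e., $(\dot x^k,\psi^k)\to(\dot x,\psi)$ weakly in $L^2$, and $\int_0^T|\dot x^k-\dox|^2\,dt\to c$. The claim also applies to $z^k$ and $\ox$, so $J_k[z^k]\to J[\ox]$ by dominated convergence. Passing to the limit in $J_k[x^k]\le J_k[z^k]$ yields
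\begin{equation}\label{up}
\ph_0(x(T))+\int_0^T\psi\,dt+c\le J[\ox].
\end{equation}

By \eqref{cl}, for a.e.\ $t$ the distance from $(\dot x^k(t),\psi^k(t))$ to the compact set
\[
K(t):=\{(v,f(x(t),v,t))\mid v\in F(x(t),t)\}
\]
tends to zero. By Mazur's theorem, some convex combinations of the tails of the sequence $(\dot x^k,\psi^k)$ converge a.e.\ to $(\dot x,\psi)$. Hence $(\dot x(t),\psi(t))\in\co K(t)$, and therefore
\[
\dot x(t)\in F(x(t),t),\qquad\widehat f_F(x(t),\dot x(t),t)\le\psi(t)\quad\text{a.e.}
\]
Letting $k\to\infty$ in \eqref{c1}--\eqref{c3}, and using the weak lower semicontinuity of the $L^2$ norm, shows that $x$ satisfies \eqref{end} and \eqref{ilm}. Since $\ox$ is a r.i.l.m., \eqref{up} now gives
\[
J[\ox]=\widehat J[\ox]\le\widehat J[x]\le\ph_0(x(T))+\int_0^T\psi\,dt\le J[\ox]-c.
\]
Thus $c=0$, which together with $x^k(0)=\ox(0)$ proves (ii). \qed

\begin{Remark}[the original tolerances]\label{tol}\rm
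In \cite[(3.12)]{mt} one picks any step functions $w^k$, with values $w^k_j\in(m_F+1)\B$ on $I_j$, such that $\xi_k:=\|w^k-\dox\|_{L^1}\to0$, and sets
\[
y_j:=x_0+\int_0^{t_j}w^k\,dt,\qquad\zeta_k:=h_k\sum_j\dist(w_j^k,F(y_j,t_j)),\qquad\eta_k:=\zeta_k\exp(2lT)+\xi_k.
\]
Here $|y_j-\ox(t_j)|\le\xi_k$, so $\zeta_k\to0$ by \eqref{joint} and dominated convergence. These numbers always satisfy \eqref{eta} for a suitable choice of $w^k$: with $w_j^k:=w_j+(z^k(T)-\ox(T))/T$ we have $\xi_k\ge|z^k(T)-\ox(T)|$.

{\em Every} choice of $w^k$ is allowed under the conditions used in the estimates of \cite{mt}. These are that $l\ge0$, that (H2) holds at the mesh points and, in \cite[(3.15)]{mt}, that $l$ is also a Lipschitz constant of $F(\cdot,t_j)$. Indeed, apply Lemma~\ref{lem} on $(\gamma/2)\B$ with
\[
G_j(e)=F(y_j+e,t_j)-w_j^k,\qquad N=l,\qquad d_j=\dist(0,G_j(0)).
\]
Then (H2) gives \eqref{a}, and the discrete trajectory $z^k$ with nodes $y_j+e_j$ satisfies $|z^k(t_j)-\ox(t_j)|\le\eta_k$. In the Lipschitzian case \eqref{b} holds for all $j$, so $\|\dot z^k-w^k\|_{L^1}\le lT\eta_k+\zeta_k\to0$.
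\end{Remark}

\section{Concluding Remarks}

The proofs use less than is assumed in \cite{mt}. Riemann integrability of $\dox$ plays no role, and Theorem~\ref{main}(i) holds for every feasible arc $\ox$. The two alternatives in Theorem~\ref{sa}(ii) enter only through the pointwise bound
\[
\dist(\dox(t),F(x,t))=O(|x-\ox(t)|)\quad\text{as }x\to\ox(t),\ \text{ for a.e. }t.
\]
No uniformity or integrability in $t$ is required of it, because the second kind of step in Lemma~\ref{lem} takes over where the constant is too large. We do not know whether $W^{1,2}$ approximation holds under (H1)--(H3) alone.

\end{document}
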